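# Generic uniqueness of the fitted components in Inverse Wishart penalized Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

An Inverse Wishart penalty is known to give the likelihood of a multivariate Gaussian mixture a global maximizer with regular covariance matrices. We pass from existence to uniqueness, at a fixed sample size. Take $K$ classes and $T\ge3$ observations in $\mathbb R^n$. The labels may be i.i.d., a stationary Markov chain, or a Gibbs field with integer-valued statistics and parameters in a compact box. For arbitrary scale matrices, almost every vector of degrees of freedom and almost every sample, all maximizers have the same covariances, the same posterior class probabilities and the same means on the occupied classes. No relation between $T$, $K$ and $n$ is required, and the statement is false for $T=2$. For i.i.d. labels we also treat every Inverse Wishart prior, including the one common to all classes: the fitted mixture is unique for almost every sample as soon as $T>K(5n+8)$. Both proofs rest on Ax's functional transcendence theorem.

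## I. Introduction

We observe vectors $s_1,\dots,s_T\in\mathbb R^n$, each of which carries a hidden label $z_t\in\{1,\dots,K\}$. Conditionally on the labels, the observations are independent and $s_t$ has the Gaussian density $\mathcal N(\cdot\,;\mu_{z_t},R_{z_t})$.

The law $p$ of $z=(z_1,\dots,z_T)$ belongs to a set $\mathcal P$, called the *label model*. Throughout, $\mathcal P$ is a nonempty compact semialgebraic set of probability vectors indexed by $\{1,\dots,K\}^T$. The main examples are the following.

- *I.i.d. labels.* Here $p(z)=\prod_t\pi_{z_t}$, with $\pi$ in the closed simplex.
- *Markov chains.* The law $p$ is polynomial in the initial law and the transition matrix. The model is *stationary* if the initial law is required to be invariant.
- *Gibbs fields.* Here $p(z)\propto\exp\sum_i\beta_iH_i(z)$, with integer-valued $H_i$ and $\beta$ in a compact box, as in the Potts model. The law $p$ is rational in the $e^{\beta_i}$.

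### Penalized Maximum Likelihood

Class $k$ receives an Inverse Wishart prior with a positive definite scale matrix $\Psi_k$ and $\nu_k$ degrees of freedom. We write $\kappa_k=\nu_k+n+1$ and only need $\kappa_k>0$. Up to a term free of $\theta=(p,\mu,R)$, the penalized log-likelihood is

$$
F(\theta;s,\kappa)=\log\sum_zp(z)\prod_{t=1}^T\mathcal N(s_t;\mu_{z_t},R_{z_t})-\frac12\sum_{k=1}^K\Big(\kappa_k\log|R_k|+\operatorname{Tr}\Psi_kR_k^{-1}\Big).\tag{1}
$$

It is maximized over $p\in\mathcal P$, $\mu_k\in\mathbb R^n$ and positive definite $R_k$. "Maximizer" always means global maximizer.

Snoussi and Mohammad-Djafari [1, Theorem 1] proved that a maximizer with regular covariances exists. They note that permuting the labels produces equivalent maxima, and do not examine whether there are others. Work on the consistency of penalized estimators [2–4] does not decide this at a given sample size.

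The closest uniqueness results concern i.i.d. labels and known covariances. If the number of components is unrestricted, the problem is concave in the mixing measure. Its solution is unique on the line [5], and Wang [6] recently proved uniqueness for almost every sample in any dimension. If $K$ is fixed, concavity is lost. Cox [7, Theorem 1] proved almost sure uniqueness for univariate unit-variance mixtures with $T\ge K^2$. He indicates in remarks that the method extends to other exponential families, to variances bounded below and to continuous penalties. That method needs the sample to be large compared with $K$.

### Main Contributions

*Uniqueness for general label models.* Fix $\mathcal P$ and the scale matrices. Outside a closed null set of pairs $(s,\kappa)$, the covariances are unique. So are the mean and the posterior probabilities of each class that can occur at three or more indices (Theorem 1). This covers hidden Markov chains and fields, and it allows $n>T$ and $K>T$.

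*Sharpness.* With two observations, two classes and i.i.d. labels, uniqueness of the means fails on an open set of samples, whatever the prior (Proposition 2).

*Uniqueness for a prescribed prior.* For i.i.d. labels and every choice of $(\Psi_k,\kappa_k)$, the fitted mixture is unique for almost every sample if $T>K(5n+8)$ (Theorem 2). The bound is linear in $K$ and in $n$, whereas the number of parameters is of order $Kn^2$.

Three ideas are borrowed. Separating tied maxima by derivatives with respect to the inputs is the principle of [7]. The use of Ax's theorem [8] for Gaussian mixtures is due to Wang, who applied it to the critical points of a homoscedastic mixture density; see the extensions by Améndola and Rodriguez [9] and Okuno [10]. The dimension count behind Theorem 2 is modelled on Sontag's argument [11].

## II. Existence and multiplicity of the maxima

For a parameter $\theta$, let $w_{tk}$ be the posterior probability that $z_t=k$. It is positive exactly when $p(z_t=k)>0$. Put

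$$
w_k=(w_{1k},\dots,w_{Tk})^\top,\qquad N_k=\sum_tw_{tk},\qquad C_k=\operatorname{diag}(w_k)-\frac{w_kw_k^\top}{N_k}.
$$

Class $k$ is *occupied* if $N_k>0$ and *empty* otherwise. For an empty class we set $C_k=0$. The mean of an empty class affects neither $F$ nor $w$. In all cases $0\preceq C_k\preceq I$.

Let $S$ be the $T\times n$ matrix with rows $s_t^\top$. For i.i.d. labels, the *mixing measure* of $\theta$ is $G=\sum_k\pi_k\delta_{(\mu_k,R_k)}$.

We need the existence theorem of [1] in the following form.

**Proposition 1.** For every $(s,\kappa)$, the function $F$ has a maximizer. Every maximizer satisfies

$$
N_k\mu_k=\sum_tw_{tk}s_t,\qquad(N_k+\kappa_k)R_k=\Psi_k+S^\top C_kS.\tag{2}
$$

For i.i.d. labels it also satisfies $\pi_k=N_k/T$.

*Proof:* see Appendix VI-A.

The next result limits what can be expected of a uniqueness theorem.

**Proposition 2.** Take i.i.d. labels, $K=2$, $T=2m$ and any priors. Fix $x_1,\dots,x_m\in\mathbb R^n$, and put $s_t=a+x_t$ and $s_{m+t}=-s_t$ for $t\le m$. If $\|a\|$ is large enough, two maximizers give different means to an occupied class. If moreover $\kappa_1=\kappa_2$ and $\Psi_1\ne\Psi_2$, two maximizers have different mixing measures.

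*Proof:* see Appendix VI-B.

**Remark 1.** Exceptional samples must therefore be allowed. For $T=2$, after a translation, the proposition covers the whole open set of samples with $\|s_1-s_2\|$ large.

## III. Uniqueness for a general label model

### A. Analytic families of maximizers

"Definable" refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [12, 13]. It includes every set described by a first-order formula in real polynomials and the exponential, and in particular the set of triples $(s,\kappa,\theta)$ such that $\theta$ is a maximizer. A *box* is a nonempty product of open intervals. "Null" refers to Lebesgue measure.

**Lemma 1.** Let $\mathcal B\subset\mathbb R^d\times\mathbb R^m$ be definable. Either its projection on $\mathbb R^d$ has null closure, or $\mathcal B$ contains the graph of a definable analytic map on a box of $\mathbb R^d$.

In the next two lemmas, $U\subset\mathbb R^d$ is a box with coordinates $x$. Fields are taken inside the fraction field of the complex-valued analytic functions on $U$, and transcendence degrees are over $\mathbb C$.

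**Lemma 2.** Let $y=(y_1,\dots,y_m)$ be real analytic on $U$. Let $r$ be the dimension of the $\mathbb Q$-span of the $y_i$ modulo constant functions. Then

$$
\operatorname{trdeg}\mathbb C(e^y)\le r,\qquad\operatorname{trdeg}\mathbb C(x,y,e^y)\ge d+r.
$$

**Lemma 3.** Let $f:U\to\mathbb R^m$ and $g:U\to\mathbb R$ be analytic. If $g=\sigma\circ f$ for a semialgebraic function $\sigma$, then $g$ is algebraic over $\mathbb C(f)$.

*Proofs:* see Appendix VI-C.

Suppose that $\theta(x)$ is an analytic family of maximizers, where $x=(s,\kappa)$. The maximal value $V(x)=F(\theta(x);x)$ is then analytic. For each $x^0$, the function $V(x)-F(\theta(x^0);x)$ is nonnegative and vanishes at $x^0$, so its gradient vanishes there. This gives

$$
\frac{\partial V}{\partial\kappa_k}=-\frac12\log|R_k|,\qquad\nabla_{s_t}V=-\sum_kw_{tk}R_k^{-1}(s_t-\mu_k).\tag{3}
$$

The second formula also holds when $\kappa$ is fixed and $x=s$.

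### B. Uniqueness of the solution

By Lemma 1, ties on a set of positive measure would give two analytic families of maximizers. By (3), their covariances have the same determinants. We use Lemma 2 to deduce that the observations are algebraically independent of the posterior probabilities of both families. The observations can then be treated as indeterminates in (2), which leads to the following result.

**Proposition 3.** Fix $n,K,T,\mathcal P$ and $\Psi_1,\dots,\Psi_K$. Outside a closed null subset of $\mathbb R^{nT}\times(0,\infty)^K$, all maximizers of $F(\cdot\,;s,\kappa)$ have the same $N_k$ and the same $C_k$, for every $k$.

*Proof:* see Appendix VI-D.

**Theorem 1.** Fix $n,K,T\ge1$, a compact semialgebraic label model and positive definite $\Psi_1,\dots,\Psi_K$. For $(s,\kappa)$ outside a closed null subset of $\mathbb R^{nT}\times(0,\infty)^K$, the penalized likelihood attains its maximum with regular covariances, and:

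1. all maximizers have the same covariances $R_k$ and the same class sizes $N_k$;
2. if one maximizer has $w_{tk}>0$ for at least three indices $t$, then all maximizers have the same $w_k$ and the same $\mu_k$.

If $T\ge3$ and the labels are i.i.d., stationary Markov or Gibbs as in Section I, assertion 2 applies to every occupied class. In the i.i.d. case with $T\ge3$, the maximizer is therefore unique, apart from the means of the empty classes.

*Proof.* Existence is Proposition 1. Assertion 1 follows from Proposition 3 and (2).

Let $\theta,\theta'$ be maximizers, and suppose that $w_{ak},w_{bk},w_{ck}>0$ for distinct $a,b,c$. Since $N_k=N_k'$, the off-diagonal entries of $C_k=C_k'$ give

$$
w_{tk}w_{uk}=w'_{tk}w'_{uk}\qquad(t\ne u).
$$

The identity $w_{ak}^2=(w_{ak}w_{bk})(w_{ak}w_{ck})/(w_{bk}w_{ck})$ shows that $w_{ak}=w'_{ak}$. Taking $u=a$ then gives $w_k=w_k'$, and (2) gives $\mu_k=\mu_k'$.

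In the three models listed, $p(z_t=k)$ is either positive for all $t$ or zero for all $t$. Finally, in the i.i.d. case $\pi_k=N_k/T$. ∎

**Remark 2.** By Fubini's theorem, for almost every vector of degrees of freedom the conclusion holds almost surely under any absolutely continuous law of the sample. The model need not be correctly specified, and the scale matrices may all be equal.

**Remark 3.** For dependent labels, the theorem concerns the Gaussian components and the posterior class probabilities. We do not claim that the transition matrix or the Gibbs parameters are unique.

## IV. Uniqueness for a prescribed prior

When all classes have the same prior, i.i.d. labels can be permuted without changing $F$. Theorem 1 says nothing about this case, because equal degrees of freedom form a null set when $K\ge2$. We now fix the priors, take i.i.d. labels, and ask for uniqueness of the mixing measure. Only the second formula in (3) remains available. It equates the means of two discrete distributions at each observation. We show that at most observations the distributions themselves coincide.

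**Proposition 4.** Take i.i.d. labels and fixed priors. Let $\theta,\theta'$ be analytic families of maximizers on a box $U\subset\mathbb R^{nT}$, each with a constant set of occupied classes. Fix $s\in U$ and $v\in\mathbb R^n$. Put $\xi_{tk}=v^\top R_k^{-1}(s_t-\mu_k)$, and define $\xi'_{tk}$ likewise. Then

$$
\sum_kw_{tk}\,\delta_{\xi_{tk}}=\sum_kw'_{tk}\,\delta_{\xi'_{tk}}\tag{4}
$$

for all but at most $4K(n+2)$ indices $t$.

*Proof:* see Appendix VI-E.

**Theorem 2.** Take i.i.d. labels, any positive definite $\Psi_k$ and any $\kappa_k>0$. Suppose that $T>K(5n+8)$. Outside a closed null set of samples, all maximizers have the same mixing measure. In particular, whenever this measure has $K$ atoms, the maximizers differ only by a permutation of the labels.

*Proof.* Suppose not. There are finitely many possible sets of occupied classes. Lemma 1 therefore gives two families as in Proposition 4 whose mixing measures $G,G'$ differ at every point of $U$.

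Choose $s\in U$ with no $n+1$ observations on an affine hyperplane. To each atom $g=(\mu,R)$ of $G$ or $G'$, attach the affine function $\ell_g(x)=v^\top R^{-1}(x-\mu)$. Distinct atoms give distinct maps $x\mapsto R^{-1}(x-\mu)$. Hence, for $v$ outside finitely many proper subspaces, they give distinct functions $\ell_g$. Fix such a $v$. Two of these functions then agree at no more than $n$ observations.

Let $\mathcal I$ be the set of indices at which (4) holds. By Proposition 4,

$$
|\mathcal I|\ge T-4K(n+2)>Kn.
$$

Suppose that $g$ is an atom of $G$ but not of $G'$. Since $G'$ has at most $K$ atoms, there is $t\in\mathcal I$ with $\ell_g(s_t)\ne\ell_{g'}(s_t)$ for every atom $g'$ of $G'$. The left side of (4) charges $\ell_g(s_t)$ and the right side does not, which is impossible. By symmetry, $G$ and $G'$ have the same atoms.

Let $f,f'$ be the two mixture densities. The relations $\pi_k=N_k/T$ say that $\sum_t\mathcal N(s_t;g)/f(s_t)=T$ for every atom $g$. Averaging over $G'$ gives $\sum_tf'(s_t)/f(s_t)=T$. In the same way, $\sum_tf(s_t)/f'(s_t)=T$. Since $b+1/b>2$ for positive $b\ne1$, we obtain $f(s_t)=f'(s_t)$ for all $t$.

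Finally, fix an atom $g$ and choose $t\in\mathcal I$ at which $\ell_g(s_t)$ differs from the values given by the other atoms. Comparing the masses of this value in (4) yields

$$
G(\{g\})\,\frac{\mathcal N(s_t;g)}{f(s_t)}=G'(\{g\})\,\frac{\mathcal N(s_t;g)}{f'(s_t)}.
$$

Thus $G=G'$, a contradiction. ∎

## V. Conclusion

For almost all degrees of freedom and almost all samples, the Inverse Wishart penalized likelihood determines the occupied Gaussian components and the posterior class probabilities uniquely. This holds for i.i.d., stationary Markov and Gibbs labels from three observations onward, for any dimension and any number of classes. Three cannot be replaced by two. For i.i.d. labels and $T>K(5n+8)$, the fitted mixture is almost surely unique for every Inverse Wishart prior.

We have not settled the case of a prescribed prior with dependent labels, or with $3\le T\le K(5n+8)$. We do not claim that the bound in Theorem 2 is optimal.

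## VI. Appendix: Proofs of the lemmas and propositions

### A. Proof of Proposition 1

We use one step of the EM algorithm [14]. Given $\theta=(p,\mu,R)$, with posterior probabilities $w$, set

$$
Q(\tilde\mu,\tilde R)=\sum_{t,k}w_{tk}\log\mathcal N(s_t;\tilde\mu_k,\tilde R_k)-\frac12\sum_k\big(\kappa_k\log|\tilde R_k|+\operatorname{Tr}\Psi_k\tilde R_k^{-1}\big).
$$

Jensen's inequality gives

$$
F(p,\tilde\mu,\tilde R)-F(p,\mu,R)\ge Q(\tilde\mu,\tilde R)-Q(\mu,R).
$$

The maximizers of $Q$ are exactly the solutions of (2) with this $w$. Choose $\tilde\mu_k=s_1$ for the empty classes. Then every $\tilde\mu_k$ lies in the convex hull of the sample, and

$$
\frac{\Psi_k}{T+\kappa_k}\preceq\tilde R_k\preceq\frac{\Psi_k+S^\top S}{\kappa_k}.\tag{5}
$$

The supremum of $F$ is thus its supremum over a compact set on which it is continuous, so it is attained. If $\theta$ is a maximizer, the inequality above forces $(\mu,R)$ to maximize $Q$, which is (2).

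For i.i.d. labels, $\partial F/\partial\pi_k=N_k/\pi_k$ on the occupied classes. At a maximizer these derivatives are equal, and hence $\pi_k=N_k/T$. ∎

### B. Proof of Proposition 2

The parameter with weights $1/2$, means $\pm a$ and identity covariances shows that $\max F$ is bounded below uniformly in $a$.

By (2) and (5), the covariances of a maximizer satisfy $R_k\succeq\lambda_0I$, with $\lambda_0>0$ independent of $a$. If $\lambda$ is the largest eigenvalue of such a matrix $R$, then

$$
\mathcal N(x;0,R)\le\lambda_0^{-(n-1)/2}\lambda^{-1/2}e^{-\|x\|^2/(2\lambda)}\le\frac{\lambda_0^{-(n-1)/2}}{\|x\|}.
$$

The penalty term in (1) is bounded above. Hence, for large $\|a\|$, a maximizer cannot have all its occupied means equal to zero. Since the sample is symmetric, changing the sign of all the means gives another maximizer. This proves the first assertion.

Suppose that these two maximizers have the same mixing measure. That measure is then symmetric and has an atom with nonzero mean. Thus $\pi_1=\pi_2$, $\mu_1=-\mu_2$ and $R_1=R_2$. The symmetry of the sample gives $N_1=N_2$ and $S^\top C_1S=S^\top C_2S$. If $\kappa_1=\kappa_2$, equation (2) now forces $\Psi_1=\Psi_2$. ∎

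### C. Proofs of Lemmas 1–3

*Lemma 1.* A definable subset of $\mathbb R^d$ with empty interior has a closure of dimension less than $d$, which is null. Otherwise the projection contains a box, and definable choice provides a definable section of $\mathcal B$ over it [13, Chapters 4 and 6]. By analytic cell decomposition [12], this section is analytic on a smaller box. ∎

*Lemma 2.* Reorder the functions so that $y_1,\dots,y_r$ form a basis modulo constants. Each $e^{y_i}$ has a positive power equal to a constant times a Laurent monomial in $e^{y_1},\dots,e^{y_r}$. This proves the first inequality.

Ax's theorem [8, Corollary 1], applied to Taylor series, states that if analytic functions $u_1,\dots,u_q$ are $\mathbb Q$-linearly independent modulo constants, then

$$
\operatorname{trdeg}\mathbb C(u,e^u)\ge q+\operatorname{rank}(\partial u_i/\partial x_j).
$$

Take $u=(y_1,\dots,y_r,\lambda x_1,\dots,\lambda x_d)$ with $\lambda$ real. A given nontrivial rational relation among these functions, modulo constants, holds for at most one value of $\lambda$. We can therefore choose $\lambda\ne0$ for which there is none. The rank is $d$, so the transcendence degree is at least $r+2d$. Removing the $d$ generators $e^{\lambda x_j}$ leaves at least $r+d$. ∎

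*Lemma 3.* A semialgebraic set has the same dimension as its real Zariski closure, and the graph of a semialgebraic function has the dimension of its domain [15, §2.8].

The real Zariski closure $W$ of $f(U)$ has dimension $e=\operatorname{trdeg}_{\mathbb R}\mathbb R(f)$. The part of the graph of $\sigma$ lying over $W$ has dimension at most $e$ and contains $(f,g)(U)$. Thus $\operatorname{trdeg}_{\mathbb R}\mathbb R(f,g)\le e$, and $g$ is algebraic over $\mathbb R(f)$. ∎

### D. Proof of Proposition 3

Call two arrays $w,w'$ *discordant* if $(N_k,C_k)\ne(N_k',C_k')$ for some $k$. Suppose that the proposition is false.

We split the pairs of maximizers according to their sets of occupied classes, set the means of the empty classes equal to $s_1$, and apply Lemma 1. This gives a box $U\subset\mathbb R^{nT}\times(0,\infty)^K$ and two definable analytic families of maximizers $\theta,\theta'$ on $U$. They have constant occupied sets $\mathcal A,\mathcal A'$, and their posterior arrays are discordant everywhere on $U$.

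By (3), $|R_k|=|R_k'|$ on $U$. Put

$$
\rho_k=|R_k|^{1/n},\qquad y_{tk}=-\tfrac12(s_t-\mu_k)^\top R_k^{-1}(s_t-\mu_k),\qquad\phi_{tk}=\rho_k^{-n/2}e^{y_{tk}},
$$

and define $y',\phi'$ in the same way from $\theta'$.

*Step 1: choice of the label laws.* For a positive array $\phi$, let

$$
L(p,\phi)=\sum_zp(z)\prod_t\phi_{tz_t}.
$$

The posterior array is a rational function $w(p,\phi)$. Consider the set of quadruples $(\phi,\phi',p,p')$ such that:

- $p$ maximizes $L(\cdot,\phi)$ over $\mathcal P$ and has occupied set $\mathcal A$;
- $p'$ maximizes $L(\cdot,\phi')$ over $\mathcal P$ and has occupied set $\mathcal A'$;
- $w(p,\phi)$ and $w(p',\phi')$ are discordant.

This set is semialgebraic, so it has a semialgebraic section $(\phi,\phi')\mapsto(p,p')$ over its projection [13, Chapter 6]. The projection contains all the pairs $(\phi,\phi')$ produced by our families.

Replace the label laws of $\theta,\theta'$ by the values of this section. The values of $F$ do not change, so the new parameters are still maximizers and satisfy (2). Their occupied sets are unchanged, and their posterior arrays are discordant. These arrays are definable functions of $(s,\kappa)$. After shrinking $U$, they are analytic. By Lemma 3, their entries are algebraic over $\mathbb C(\phi,\phi')$, and hence over $\mathbb C(\rho,e^y,e^{y'})$.

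*Step 2: algebraic independence of the observations.* Let $r$ be the dimension of the $\mathbb Q$-span of all the $y_{tk}$ and $y'_{tk}$ modulo constants. Set

$$
E=\mathbb C(\rho,e^y,e^{y'},w,w').
$$

Step 1 and Lemma 2 give

$$
\operatorname{trdeg}E\le K+r.\tag{6}
$$

Let $X$ be a $T\times n$ matrix of indeterminates, and define the following elements of $E[X]$:

$$
P_k(X)=|\Psi_k+X^\top C_kX|,\qquad P_k'(X)=|\Psi_k+X^\top C_k'X|.
$$

Taking determinants in (2), we obtain

$$
\rho_k^n(N_k+\kappa_k)^n=P_k(S),\qquad\rho_k^n(N_k'+\kappa_k)^n=P_k'(S).\tag{7}
$$

Each $\kappa_k$ is therefore algebraic over $E(s)$. By (2) and the convention on empty classes, all the means and covariances lie in $E(s,\kappa)$, and so do $y$ and $y'$. Lemma 2, with $d=nT+K$, yields

$$
\operatorname{trdeg}E(s)=\operatorname{trdeg}E(s,\kappa)\ge nT+K+r.
$$

Together with (6), this shows that the $nT$ entries of $S$ are algebraically independent over $E$.

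*Step 3: comparison of the two families.* Fix $k$ and put $\gamma=\rho_k(N_k-N_k')\in E$. By (7),

$$
P_k(S)^{1/n}-P_k'(S)^{1/n}=\gamma.\tag{8}
$$

There is a polynomial $\Pi$ in three variables such that

$$
\Pi(a^n,b^n,c)=\prod_{\zeta^n=1}\ \prod_{\eta^n=1}(\zeta a-\eta b-c),
$$

because the product is unchanged when $a$ or $b$ is multiplied by an $n$-th root of unity. By (8), the polynomial $\Pi(P_k(X),P_k'(X),\gamma)\in E[X]$ vanishes at $X=S$. By Step 2, it is the zero polynomial.

Its coefficients are analytic functions on $U$. Evaluate them at one point of $U$, so that $C_k$, $C_k'$, $\gamma$ and $S$ now have fixed numerical values. For real $X$, both $P_k(X)$ and $P_k'(X)$ are at least $|\Psi_k|>0$. The functions

$$
X\longmapsto\zeta P_k(X)^{1/n}-\eta P_k'(X)^{1/n}-\gamma
$$

are thus analytic on $\mathbb R^{T\times n}$. Their product is zero, so one of them vanishes identically. Subtracting its value at $X=0$ gives

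$$
\zeta\big(P_k(X)^{1/n}-|\Psi_k|^{1/n}\big)=\eta\big(P_k'(X)^{1/n}-|\Psi_k|^{1/n}\big).
$$

Both brackets are nonnegative. Taking moduli, we find that $P_k(X)=P_k'(X)$ for all real $X$.

By (8), $\gamma=0$, that is, $N_k=N_k'$. For $X=uv^\top$ we have

$$
P_k(X)=|\Psi_k|\big(1+(u^\top C_ku)(v^\top\Psi_k^{-1}v)\big),
$$

so $C_k=C_k'$ as well. This holds for every $k$ at the chosen point, which contradicts discordance. ∎

### E. Proof of Proposition 4

Let $J$ be the disjoint union of the occupied sets $\mathcal A$ and $\mathcal A'$, and let $M=|J|\le2K$. An index $j\in J$ carries the weight, mean, covariance, posterior probabilities and prior of its class in the corresponding family. Put $\epsilon_j=1$ on $\mathcal A$ and $\epsilon_j=-1$ on $\mathcal A'$. By (3),

$$
\sum_{j\in J}\epsilon_jw_{tj}R_j^{-1}(s_t-\mu_j)=0\qquad(t=1,\dots,T)\tag{9}
$$

on $U$. A superscript $0$ denotes a value at the sample $s^0$ fixed in the statement. The numbers $\xi_{tj}$ are always those computed at $s^0$.

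*Step 1: an algebraic variety of small codimension.* Put

$$
c_j=\pi_j|R_j|^{-1/2},\qquad y_{tj}=-\tfrac12(s_t-\mu_j)^\top R_j^{-1}(s_t-\mu_j),\qquad\varphi_{tj}=e^{y_{tj}}.
$$

Then

$$
w_{tj}=\frac{c_j\varphi_{tj}}{\sum_{i:\,\epsilon_i=\epsilon_j}c_i\varphi_{ti}}.\tag{10}
$$

Formulas (10) and (2) and the definition of $y$ express $w,\mu,R,R^{-1},y$ as rational functions of $(s,c,\varphi)$. Their denominators do not vanish on

$$
\Gamma=\{(s,c(s),\varphi(s)):s\in U\}.
$$

From now on, these letters also denote the rational functions of independent complex variables $(s,c,\varphi)$. The relation $\varphi=e^y$ is not assumed outside $\Gamma$.

Let $\Lambda$ be the lattice of integer arrays $a$ such that $\sum_{t,j}a_{tj}y_{tj}$ is constant on $\Gamma$. Let $Y\subset\mathbb C^{T\times J}$ be its annihilator. The dimension $r$ of $Y$ is the number in Lemma 2. Since $\Lambda$ is saturated, the set

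$$
\mathbb T=\{(\varphi^0_{tj}e^{\eta_{tj}})_{t,j}:\eta\in Y\}
$$

is a translate of an algebraic subtorus of $(\mathbb C^*)^{T\times J}$ of dimension $r$. Thus

$$
\mathcal M=\mathbb C^{nT}\times\mathbb C^J\times\mathbb T
$$

is a smooth variety of dimension $nT+M+r$ which contains $\Gamma$.

Let $Z$ be the Zariski closure of $\Gamma$ in $\mathcal M$. It is irreducible, because the analytic functions on $U$ form an integral domain. Its function field $\mathbb C(s,c,e^y)$ contains $y$. By Lemma 2, $\dim Z\ge nT+r$, that is,

$$
\operatorname{codim}_{\mathcal M}Z\le M.\tag{11}
$$

Rational identities on $\Gamma$ extend to $Z$ wherever they are defined. Hence, on $Z$ near $m^0=(s^0,c^0,\varphi^0)$, we have both (9) and

$$
y-y^0\in Y.\tag{12}
$$

*Step 2: elements of $Y$.* Let $\mathcal U$ be the linear space of the $u\in\mathbb C^T$ with the following two properties:

- $\sum_tu_tw^0_{tj}=0$ and $\sum_tu_tw^0_{tj}s_t^0=0$ for every $j\in J$;
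- the vector given by $\dot s_t=u_tv$, $\dot c=0$, $\dot\varphi=0$ lies in the Zariski tangent space of $Z$ at $m^0$.

The first property imposes at most $M(n+1)$ linear conditions. The tangent space has dimension at least $\dim Z$, so by (11) the second imposes at most $M$. Therefore

$$
\dim\mathcal U\ge T-M(n+2).
$$

Differentiate at $m^0$ along such a vector. Formula (10) gives $\dot w=0$. By (2) and the first property, $\dot\mu_j=0$ and

$$
(N_j^0+\kappa_j)\dot R_j=\sum_tu_tw^0_{tj}\big[v(s_t^0-\mu_j^0)^\top+(s_t^0-\mu_j^0)v^\top\big]=0.
$$

Consequently $\dot y_{tj}=-u_t\xi_{tj}$. Differentiating (12), we conclude that

$$
(u_t\xi_{tj})_{t,j}\in Y\qquad\text{for every }u\in\mathcal U.\tag{13}
$$

*Step 3: separation of the observations.* By (13), the holomorphic map

$$
\iota(u)=\big(s^0,\ c^0,\ (\varphi^0_{tj}e^{u_t\xi_{tj}})_{t,j}\big)
$$

sends $\mathcal U$ into $\mathcal M$, with $\iota(0)=m^0$.

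At a common point of two analytic subsets of a complex manifold, the codimension of their intersection is at most the sum of their codimensions [16, §3.5]. Apply this to $\mathcal U\times Z$ and the graph of $\iota$ in $\mathcal U\times\mathcal M$. By (11), $\iota^{-1}(Z)$ has dimension at least $\dim\mathcal U-M$ at $0$.

Let $\mathcal V$ be the germ at $0$ of the set of $u\in\iota^{-1}(Z)$ such that, for every $j$, the quantities $R_j^{-1}v$ and $v^\top R_j^{-1}\mu_j$ take the same values at $\iota(u)$ as at $m^0$. These are $M(n+1)$ further holomorphic equations, all satisfied at $0$. Thus

$$
\dim\mathcal V\ge T-2M(n+2)\ge T-4K(n+2).\tag{14}
$$

For $u\in\mathcal V$, the value of $v^\top R_j^{-1}(s_t-\mu_j)$ at $\iota(u)$ is $\xi_{tj}$. Define

$$
A_t(\lambda)=\sum_{j\in\mathcal A}w^0_{tj}e^{\lambda\xi_{tj}},\qquad B_t(\lambda)=\sum_{j\in\mathcal A'}w^0_{tj}e^{\lambda\xi_{tj}},\qquad h_t=\frac{d}{d\lambda}\log\frac{A_t}{B_t}.
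$$

Since $A_t(0)=B_t(0)=1$, the function $h_t$ is holomorphic near $0$. Multiply (9) by $v^\top$ and evaluate it at $\iota(u)$ using (10). The result is

$$
h_t(u_t)=0\qquad(u\in\mathcal V,\ t=1,\dots,T).
$$

If $h_t$ is not identically zero, its zero at the origin is isolated, so the coordinate $u_t$ vanishes on $\mathcal V$. By (14), this can happen for at most $4K(n+2)$ indices.

For every other index, $A_t=B_t$. Exponentials with distinct exponents are linearly independent, so this equality is (4). ∎
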